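\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\ld}{\operatorname{ld}}
\newcommand{\eb}{\overline{e}}
\newcommand{\Lb}{\overline{L}}
\newcommand{\lb}{\overline{\lambda}}

\title{A Short Proof of the Lyapunov Bounds\\
for Spandl's Algorithm on the Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spandl's algorithm computes orbits of an interval map with guaranteed accuracy.
His main result bounds the number of mantissa bits lost per iteration from below
by the Lyapunov exponent and from above by a truncated Lyapunov exponent. A short,
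self-contained proof is given, in which the upper bound comes from a one-line
error induction and a finite covering. The upper bound is taken with its positive
part, for a derivative that is continuous at each point of the orbit closure and
for asymptotically tight computed Lipschitz bounds. Examples show that it is false
if any of these three provisos is dropped. If the derivative and the Lipschitz
bounds satisfy a H\"older condition and the Lyapunov exponent exists and is
finite, the covering is not needed and the loss rate is determined exactly.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Let $f$ map a compact interval $D$ with $0\notin D$ into itself, and suppose that
the first $N$ iterates of a point $x$ are wanted with relative error at most
$10^{-p}$. Spandl \cite{sp10} computes them in floating point arithmetic, carries
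an error bound along, and restarts with a longer mantissa whenever this bound
becomes too large. The asymptotic number of mantissa bits needed per iteration is
the loss of significance rate $\sigma(x,p)$. Following experiments on the logistic
map by Blanck \cite{bl05} and by himself, Spandl relates this rate to the dynamics
by two theorems. They are stated for continuous $f$ with a bounded continuous
derivative on the interior of $D$. Theorem 3.1 of \cite{sp10} says that
$\sigma(x,p)\geq\lambda(x)/\ln 2$ if the Lyapunov exponent $\lambda(x)$ exists.
Theorem 3.2 says that $\sigma(x,p)\leq\lb(x)/\ln 2+\varepsilon$ for
$p\geq p_0(x,\varepsilon)$, where $\lb(x)$ is a truncated exponent.

The first theorem is proved below as stated. The second cannot hold literally. Its
right hand side may be negative, so $\lb(x)$ has to be read as $\max(0,\lb(x))$,
as in the formula that Spandl infers from his experiments. Moreover, the Lipschitz
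bounds used by the algorithm must become tight on small intervals, and $f'$ must
have a limit at any endpoint of $D$ that lies in the closure of the orbit.
Subsection \ref{sec:ex} gives a counterexample for each of the three omissions.
With these corrections the theorem is proved for every $p$, with $\varepsilon=0$,
and without assuming that $\lambda(x)$ exists.

The lower bound is immediate, and Spandl's argument for it is kept. The
simplification concerns the upper bound. For its proof, \cite{sp10} refers to the
full version \cite{sp12} and describes it as similar to that of the lower bound,
which iterates the error recursion. I know of no other earlier proof, and my
comparison rests on this description and on the hypotheses of \cite{sp12}, not on
the text of that proof. In its final form, \cite{sp12} assumes that $f$ is twice
continuously differentiable. The idea here is to multiply all stretching factors
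by one constant, chosen so that their product grows at exactly the positive rate
to be proved. The product then stays away from zero and, up to a linear factor,
dominates the error. No sum of partial products has to be estimated, no limit
$p\to\infty$ is taken, and the sign of the exponent plays no role. The preparatory
results of \cite{sp10} on termination and on linear growth of the mantissa length
are not needed. For a twice continuously differentiable map with Lipschitz bounds
accurate to first order and finite $\lambda(x)$, the truncation can be dropped as
well, and a few lines give the equality $\sigma(x,p)=\max(0,\lambda(x))/\ln 2$.

The tools are classical. The error induction is a discrete Gronwall estimate. That
an orbit without expansion keeps its neighbors close is the mechanism behind the
results of Przytycki \cite{pr93}, Rivera-Letelier \cite[Appendix A]{rl12} and
Ara\'ujo \cite{ar18} on negative exponents and sinks. The covering argument is the
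usual passage from pointwise to uniform expansion, see for example \cite{aas03}.
Radii that shrink subexponentially are familiar from Pesin theory \cite{bp02}. No
result of these works, or of \cite{sp10,sp12}, is used as a black box.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Error Growth and Lyapunov Exponents}

Throughout, $D$ is a nondegenerate compact interval with $0\notin D$, and
$f:D\to D$ is continuous and has a bounded continuous derivative on the interior
of $D$. At an endpoint, $f'$ denotes the one-sided derivative if there is one. An
initial value $x\in D$ is fixed, its orbit is $x_n:=f^n(x)$, and $X$ is the
closure of $\{x_n:n\geq0\}$. The set $X$ is compact and $f(X)\subseteq X$. The
logarithm to base $2$ is written $\ld$.

To see where the difficulty lies, suppose that step $n$ stretches the present
error by $a_n$ and adds a roundoff error $2^{-m}$. With $P_n:=a_0\cdots a_{n-1}$,
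the roundoff error made at time $k$ has size $2^{-m}P_n/P_k$ at time $n$. For a
lower bound it is enough to follow the error made at time $0$. An upper bound has
to cover every $k$, and the growth rate of $P_n$ alone does not exclude very small
values of $P_k$. If $\inf_kP_k>0$, however, no roundoff error does more harm than
a fixed multiple of the first one. The factors $a_n$ will be chosen to achieve
this. They are built from the following exponents, taken from \cite{sp10}.

\begin{definition}
Suppose that $f'(x_n)$ exists for all $n$. The {\em Lyapunov exponent} is
\begin{equation*}
\lambda(x):=\lim_{n\to\infty}\frac1n\sum_{k=0}^{n-1}\ln|f'(x_k)|,
\end{equation*}
provided that the limit exists. The {\em truncated exponents} are
\begin{equation*}
\lb_\alpha(x):=\limsup_{n\to\infty}\frac1n\sum_{k=0}^{n-1}
\ln\max(\alpha,|f'(x_k)|)\quad(\alpha>0),\qquad
\lb(x):=\lim_{\alpha\searrow0}\lb_\alpha(x).
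\end{equation*}
\end{definition}

Since $\lb_\alpha(x)$ is finite and nondecreasing in $\alpha$, the last limit
always exists in $[-\infty,\infty)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{The Algorithm and its Complexity}

\subsection{Notation and the Algorithm}

The model is that of \cite{sp10}. Rounding a number $y$ to mantissa length
$m\geq m_0$ gives a number $\hat y$ with $|\hat y-y|\leq K2^{-m}|y|$. Here
$K\in\{1,2\}$ depends on the rounding mode, and $K2^{-m_0}<1$. Put
$u:=K2^{-m}/(1-K2^{-m})$. The {\em run} with mantissa length $m$ obtains
$\hat x_0$ by rounding $x$ and $\hat x_{n+1}$ by rounding $f(\hat x_n)$. For this
to make sense, the values $\hat x_n$ are understood to lie in $D$, which is
automatic if the endpoints of $D$ have mantissa length $m_0$. The run also
produces the error bounds
\begin{equation}
\label{rec}
\eb_0=u|\hat x_0|,\qquad \eb_{n+1}=\Lb_n\eb_n+u|\hat x_{n+1}|,
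\end{equation}
where $\Lb_n$ is a computed upper bound on the local Lipschitz constant
\begin{equation*}
L_n:=\sup_{I_n}|f'|,\qquad I_n:=[\hat x_n-\eb_n,\hat x_n+\eb_n]\cap D.
\end{equation*}
The supremum is over the points at which $f'$ exists. As in the analysis of
\cite{sp10}, Equation \eqref{rec} is taken to hold exactly.

Given $N\in\IN$ and $p\in\IZ$, the run is {\em successful} if
\begin{equation}
\label{test}
\eb_n\leq\tau|\hat x_n|\quad\text{for }n=0,\dots,N,\qquad
\text{where }\tau:=\frac{10^{-p}}{1+10^{-p}}.
\end{equation}
The algorithm tries $m=m_0,m_0+1,\dots$ and halts after the first successful run.

Set $B:=\min_{y\in D}|y|>0$ and $M:=4\max_{y\in D}|y|$. Since
$K2^{-m}\leq\frac12$, the roundoff terms in \eqref{rec} satisfy
\begin{equation}
\label{round}
B2^{-m}\leq u|\hat x_n|\leq M2^{-m}.
\end{equation}

\subsection{Correctness}

The following observation of \cite{sp10} is included for completeness.

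\begin{proposition}
\label{prop:encl}
In every run, $x_n\in I_n$ for all $n$. In a successful run,
$|\hat x_n-x_n|\leq10^{-p}|x_n|$ for $n\leq N$.
\end{proposition}
\begin{proof}
From $|\hat y-y|\leq K2^{-m}(|\hat y|+|\hat y-y|)$ one gets
$|\hat y-y|\leq u|\hat y|$. In particular $x_0\in I_0$. If $x_n\in I_n$, the mean
value theorem gives
$|\hat x_{n+1}-x_{n+1}|\leq u|\hat x_{n+1}|+L_n\eb_n\leq\eb_{n+1}$. Finally,
\eqref{test} implies $\eb_n\leq10^{-p}(|\hat x_n|-\eb_n)\leq10^{-p}|x_n|$.
\end{proof}

\subsection{Computational Complexity}

\begin{definition}
Let $m_{min}(x,N,p)$ be the least $m\geq m_0$ whose run is successful, or $\infty$
if there is none. The {\em loss of significance rate} is
\begin{equation*}
\sigma(x,p):=\limsup_{N\to\infty}\frac{m_{min}(x,N,p)}{N}.
\end{equation*}
\end{definition}

\begin{theorem}
\label{thm:low}
If $\lambda(x)$ exists, then $\sigma(x,p)\geq\max(0,\lambda(x))/\ln2$ for all
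$p\in\IZ$.
\end{theorem}
\begin{proof}
Since $x_n\in I_n$, one has $\eb_{n+1}\geq|f'(x_n)|\eb_n$. So a successful run
satisfies
\begin{equation*}
B2^{-m}\prod_{n<N}|f'(x_n)|\leq\eb_N\leq M.
\end{equation*}
Take logarithms, divide by $N$ and let $N\to\infty$. Clearly also
$\sigma(x,p)\geq0$.
\end{proof}

All the error analysis for the upper bound is contained in the next proposition.

\begin{proposition}
\label{prop:comp}
Let $a_n$ and $r_n$ be positive numbers with $\ln r_n=o(n)$. Put
$P_n:=\prod_{k<n}a_k$ and $\gamma:=\limsup_{n\to\infty}\frac1n\ln P_n$, and
suppose that
\begin{itemize}
\item[(i)] in every run and for every $n$, $\eb_n\leq r_n$ implies
$\Lb_n\leq a_n$;
\item[(ii)] $b:=\inf_{n\geq 0}P_n>0$.
\end{itemize}
Then $\sigma(x,p)\leq\gamma/\ln2$ for all $p\in\IZ$.
\end{proposition}
\begin{proof}
Replacing $r_n$ by $\min(r_n,\tau B)$, assume $r_n\leq\tau B$. Put
$Q_n:=(n+1)MP_n/b$. By (ii), $Q_0\geq M$, $Q_{n+1}\geq a_nQ_n+M$ and
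$\gamma\geq0$. Given $\gamma'>\gamma$, there is a constant $C$ with
$Q_n\leq Ce^{\gamma'n}r_n$ for all $n$. Take any $m\geq m_0$ with
$2^m\geq Ce^{\gamma'N}$, so that $2^{-m}Q_n\leq r_n$ for $n\leq N$.

Then $\eb_n\leq2^{-m}Q_n$ for $n\leq N$. For $n=0$ this follows from
\eqref{round}. If it holds for some $n<N$, then (i) applies and
\begin{equation*}
\eb_{n+1}\leq2^{-m}(a_nQ_n+M)\leq2^{-m}Q_{n+1}.
\end{equation*}
In particular $\eb_n\leq\tau B$ for $n\leq N$, and the run is successful. Hence
$m_{min}(x,N,p)\leq\gamma'N/\ln2+O(1)$ for every $\gamma'>\gamma$.
\end{proof}

To apply it, $\Lb_n$ must be close to $|f'(x_n)|$ when $\eb_n$ is small. This is
the purpose of the two conditions mentioned in the introduction.

\begin{assumption}
\label{ass}
\leavevmode
\begin{itemize}
\item[(a)] If an endpoint of $D$ belongs to $X$, then $f'$ has a limit there.
\item[(b)] There is a function $\omega$ with $\lim_{t\searrow0}\omega(t)=0$ such
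that $\Lb_n\leq L_n+\omega(\eb_n)$ in every run and for every $n$.
\end{itemize}
\end{assumption}

By the mean value theorem, (a) means that $f'$ exists and is continuous on a
compact neighborhood of $X$ in $D$. It holds for every $x$ if $f\in C^1(D)$.

\begin{theorem}
\label{thm:up}
Under Assumption \ref{ass}, $\sigma(x,p)\leq\max(0,\lb(x))/\ln2$ for all
$p\in\IZ$.
\end{theorem}
\begin{proof}
Let $\gamma>\max(0,\lb(x))$. Choose $\alpha\in(0,1)$ with $\lb_\alpha(x)<\gamma$
and set
\begin{equation*}
c:=e^{\gamma-\lb_\alpha(x)}>1,\qquad
a(z):=c\max(\alpha,|f'(z)|),\qquad
P_n(z):=\prod_{k<n}a(f^k(z)).
\end{equation*}
By the choice of $c$,
\begin{equation}
\label{rate}
\limsup_{n\to\infty}\frac1n\ln P_n(x)=\gamma>0.
\end{equation}
So it suffices to check (i) and (ii) of Proposition \ref{prop:comp} for
$a_n:=a(x_n)$ and a constant $r_n:=r$.

(i) With $\delta:=(c-1)\alpha/2$ one has $a\geq|f'|+2\delta$. The functions $f'$
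and $\ln a$ are uniformly continuous near $X$. Hence there is $r>0$ such that
$\omega\leq\delta$ on $(0,r]$ and
\begin{equation}
\label{near}
|f'(y)|\leq a(z)-\delta,\qquad a(y)\leq e^{\gamma/2}a(z)
\qquad\text{for } z\in X,\ y\in D,\ |y-z|\leq2r.
\end{equation}
If $\eb_n\leq r$, all points of $I_n$ are within $2r$ of $x_n$, and so
$\Lb_n\leq L_n+\delta\leq a(x_n)$.

(ii) Suppose that some $z\in X$ has $P_n(z)\leq1$ for all $n$. Choose $k$ with
$|x_k-z|\leq r$. By induction, the mean value theorem and the first inequality in
\eqref{near} give
\begin{equation*}
|x_{k+n}-f^n(z)|\leq rP_n(z)\leq r\quad\text{for all }n.
\end{equation*}
The second inequality in \eqref{near} then gives
$P_{k+n}(x)\leq P_k(x)e^{n\gamma/2}$, contrary to \eqref{rate}.

Thus the relatively open sets $\{z\in X:P_n(z)>1\}$, $n\geq1$, cover $X$. By
compactness, those with $n\leq q$ do so for some $q$. The sequence
$a_0,a_1,\dots$ can therefore be cut into consecutive blocks of length at most
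$q$, each with product greater than $1$. Every $P_n(x)$ consists of complete
blocks and fewer than $q$ further factors, each at least $\alpha$. Hence
$P_n(x)\geq\alpha^q$.
\end{proof}

This completes the proof of both bounds. For smoother maps with a finite Lyapunov
exponent, neither the truncation nor the covering is required.

\begin{theorem}
\label{thm:eq}
Let $f'$ be H\"older continuous on $D$ with exponent $\beta\in(0,1]$, and let
Assumption \ref{ass}(b) hold with $\omega(t)$ a constant multiple of $t^\beta$. If
$\lambda(x)$ exists and is finite, then $\sigma(x,p)=\max(0,\lambda(x))/\ln2$ for
all $p\in\IZ$.
\end{theorem}
\begin{proof}
There is $H>0$ with $\Lb_n\leq|f'(x_n)|+H\eb_n^{\,\beta}$ in every run. Since the
averages of $\ln|f'(x_n)|$ have a finite limit, $f'(x_n)\neq0$ and
$\ln|f'(x_n)|=o(n)$. For $\gamma>\max(0,\lambda(x))$ set
\begin{equation*}
c:=e^{\gamma-\lambda(x)}>1,\qquad a_n:=c|f'(x_n)|,\qquad
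r_n:=\bigl((c-1)|f'(x_n)|/H\bigr)^{1/\beta}.
\end{equation*}
Then $\ln r_n=o(n)$ and (i) holds. So does (ii), because
$\frac1n\ln P_n\to\gamma>0$. Proposition \ref{prop:comp} and Theorem
\ref{thm:low} give the assertion.
\end{proof}

For the $C^2$ maps of \cite{sp12}, the condition on $\omega$ is met with $\beta=1$
by the obvious implementation. Approximate $|f'(\hat x_n)|$ from above to within
$2^{-m}$, and add $\eb_n$ times a fixed bound on $|f''|$. The result exceeds $L_n$
by $O(\eb_n)$, since $2^{-m}\leq\eb_n/B$.

\subsection{Why the Corrections are Needed}
\label{sec:ex}

In the following examples $D=[1,2]$ and $x=\frac32$. The orbit is always
$x_n=1+2^{-n-1}$ with $f'(x_n)=\frac12$, so that $\lambda(x)=\lb(x)=-\ln2$. Every
run has $\eb_n\geq2^{-m}$, and a successful one has $\eb_N\leq2$.

First let $f(y)=(y+1)/2$ and $\Lb_n=\frac12$. Assumption \ref{ass} holds, but
$\sigma(x,p)\geq0>\lb(x)/\ln2+\varepsilon$ for all $p$ and all $\varepsilon<1$. So
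the positive part cannot be omitted.

Second, take the same map with the valid upper bound $\Lb_n=2$. Then
$\eb_N\geq2^{N-m}$, and $\sigma(x,p)\geq1$ for all $p$. So condition (b) cannot be
omitted.

Third, let $f(1)=1$ and $f(1+t)=1+\frac t2\cos^2(\pi\ld t)$ for $0<t\leq1$. The
derivative
\begin{equation*}
f'(1+t)=\frac12\cos^2(\pi\ld t)-\frac{\pi}{2\ln2}\sin(2\pi\ld t)
\end{equation*}
is bounded and continuous for $t>0$, and it exceeds $2$ whenever
$\ld t+\frac14\in\IZ$. For $n\geq m$ write $I_n=[1+s,1+t]$. This interval contains
$x_n$ and has length at least $2^{-m}$, so $s\leq2^{-m}\leq t-s$. It therefore
contains $[1+t/2,1+t]$, whence $L_n\geq2$. For every choice of the upper bounds
$\Lb_n$ it follows that $\eb_N\geq2^{N-2m}$ when $N\geq m$. Thus
$\sigma(x,p)\geq\frac12$ for all $p$, and condition (a) cannot be omitted.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
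\section{Conclusions}

Both of Spandl's bounds come from comparing the running error with a single
product along the true orbit. The product of the derivatives gives the lower
bound. Under Assumption \ref{ass}, a rescaled product of the truncated derivatives
gives the upper bound. The rescaling serves two purposes: it absorbs the variation
of $f'$ over the error interval, and it makes the growth rate positive, which
keeps the product away from zero. The output precision $p$ affects only constants
in these estimates.

Under the H\"older conditions of Theorem \ref{thm:eq}, the same comparison shows
that the lower bound is attained at every point with a finite Lyapunov exponent.
This is the formula suggested by the experiments in \cite{sp10}.

\end{document}
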